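# Economic MPC with a scalar storage parameter: stability without terminal conditions and near-optimal transient cost at a prescribed gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Angeli and Strbac stabilise economic model predictive control (EMPC) of non-dissipative systems by a parameter-varying dissipation inequality, a terminal region, a terminal cost and a local policy. This paper gives a controller with one scalar storage parameter and none of these terminal ingredients. We assume continuous data, compact constraints and local cost controllability, which their hypotheses imply for a suitable measure of deviation. Let the *gain* $\Gamma$ be any number above the controllability constant. For explicit horizons $N$, the steady state is asymptotically stable, and the accumulated future deviation never exceeds $\Gamma$ times the present one. Suppose also that the excess stage cost is bounded by a multiple of the $a$-th power of the deviation, and that the online problems are solved globally. Then, for fixed $\varepsilon>0$, the total closed-loop cost exceeds that of any trajectory of gain $\Gamma-\varepsilon$ by at most $O((1-1/\Gamma)^{aN})$. In the worst case, no controller with $N$ steps of look-ahead achieves a smaller base for all $\varepsilon$. Under a further reachability condition, the optimal profit per unit of gain converges to an explicit integral that measures the failure of dissipativity.

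## 1 Introduction

A process controller is usually expected to bring the plant to rest at a good operating point and to run it profitably on the way. Economic model predictive control (EMPC) pursues the second aim directly, by minimising the operating cost over a moving horizon. That cost need not be smallest at a steady state, so the first aim is no longer automatic.

Strict dissipativity reconciles the two aims. With terminal conditions it gives asymptotic stability [3] and non-averaged performance estimates [12], recently also for periodic operation [19]. Without terminal conditions it gives practical stability and approximate transient optimality [9,11]. Exact stability can then fail at every horizon, and it is restored in [25] by a gradient-correcting end penalty.

When dissipativity fails, or is not known to hold, convergence has to be enforced. One can modify the cost [2,3], impose average constraints [22], or require an auxiliary Lyapunov function or tracking cost to decrease [8,13,15,26]. The convergence filters of [14] avoid an explicit terminal constraint but keep a local Lyapunov function and control law. Non-monotone Lyapunov constraints are studied in [7,18]. The stability filter of [20] bounds a tracking cost by a decreasing sequence, and its authors note that local controllability allows the terminal ingredients to be dropped. Stability can thus be obtained in many ways, but much less is known about its economic price. The available non-averaged estimates compare the closed loop with the first open-loop solution [6] or with one given policy [21]. To our knowledge, none compares it, without dissipativity, with the best of all controllers that meet the same stability specification.

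Our starting point is the work of Dong, Angeli and Strbac [5], who impose a dissipation inequality whose storage parameters are decision variables. Under controlled dissipativity and compatible terminal ingredients they prove convergence [5, Theorem 11]. They obtain stability if the storage vanishes at the steady state [5, Corollary 13]. Their performance bound [5, Theorem 15] concerns the average cost, which is the same for all state and input sequences converging to the steady state. A trade-off between convergence speed and transient profit is observed in their simulations.

We keep the parameter-varying storage function and change the inequality imposed on it. For continuous data and compact constraints, the contributions are the following.

- A one-parameter family of storage functions describes exactly the trajectories of a prescribed gain. Under local cost controllability and explicit horizon conditions, the resulting controller is recursively feasible and asymptotically stable without terminal ingredients (Theorem 9). For a suitable measure of deviation, this covers every system admitted in [5] (Proposition 6).
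- The main result, Theorem 11, adds a Hölder bound on the cost and assumes global online optimisation. The closed loop then performs as well as every trajectory of slightly smaller gain, up to an error that is exponentially small in the horizon. The base of the exponential is optimal in the worst case (Proposition 14).
- Under an additional reachability condition, the trade-off between gain and total profit is determined to first order for large gain, and the controller attains it (Theorem 16).

Section 2 fixes the setting and the assumptions. Section 3 defines the controller and treats feasibility. Stability and performance are established in Section 4. Section 5 works out two examples analytically, and Section 6 closes the paper.

*Notations:* $\|\cdot\|$ is the Euclidean norm and $(v)_+=\max\{v,0\}$. A function is positive definite with respect to a point if it is continuous, zero at that point and positive elsewhere. The infimum of the empty set is $+\infty$.

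## 2 Preliminaries

### 2.1 Problem description

The plant and its constraints are
$$x_{t+1}=f(x_t,u_t),\qquad (x_t,u_t)\in\mathbb Z, \tag{1}$$
where $\mathbb Z\subset\mathbb R^n\times\mathbb R^{n_u}$ is compact. The map $f:\mathbb Z\to\mathbb R^n$ and the stage cost $\ell:\mathbb Z\to\mathbb R$ are continuous, and $\mathbb X$ is the projection of $\mathbb Z$ onto $\mathbb R^n$. We fix a steady state $(x^s,u^s)\in\mathbb Z$ and put
$$s(x,u)=\ell(x,u)-\ell(x^s,u^s).$$
Normally this is the cheapest steady state, but only Proposition 6 uses that.

Distance from the steady state is measured by a *deviation pair* $(w,\rho)$. Here $w:\mathbb R^n\to\mathbb R$ is positive definite with respect to $x^s$, $\rho:\mathbb Z\to\mathbb R$ is positive definite with respect to $(x^s,u^s)$, and $\rho(x,u)\ge w(x)$. The standard choice is the *quadratic pair*
$$w(x)=\|x-x^s\|^2,\qquad \rho(x,u)=w(x)+\|u-u^s\|^2 .$$
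We write $\bar w=\max_{\mathbb X}w$. A *trajectory* of length $T\le\infty$ satisfies (1) for $0\le t<T$. Along a trajectory we abbreviate $w_t=w(x_t)$, $\rho_t=\rho(x_t,u_t)$ and $s_t=s(x_t,u_t)$.

### 2.2 Gain and a one-parameter storage function

**Definition 1.** An infinite trajectory has *gain* $\Gamma$ if
$$\sum_{k\ge t}\rho_k\le\Gamma w_t\qquad\text{for all }t\ge0. \tag{2}$$

A trajectory of gain $\Gamma$ also has every larger gain. Any controller that ensures $\rho_{t+k}\le C\sigma^kw_t$ for all $t,k$, with $\sigma<1$, produces trajectories of gain $C/(1-\sigma)$. Lemma 4 gives a converse. For the quadratic pair, (2) is therefore a quantitative form of uniform exponential stability that refers to no particular Lyapunov function.

Throughout, $\Gamma>1$ and $q=1-1/\Gamma$. Our storage function is
$$\lambda(\theta,x)=\theta\,w(x),\qquad\theta\in\Theta=[0,\Gamma]. \tag{3}$$
Let $D(x)$ be the infimum of $\sum_{t\ge0}\rho_t$ over infinite trajectories from $x$.

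**Assumption 2.** There are $\gamma>1$ and $c\in(0,\infty]$ such that $D(x)\le\gamma w(x)$ for all $x\in\mathbb X$ with $w(x)\le c$.

This is the local cost controllability condition of tracking MPC [4]. It does not involve $\ell$. It holds for the quadratic pair if $(x^s,u^s)$ is interior to $\mathbb Z$ and $f$ is continuously differentiable there with a stabilisable linearisation. The next assumption is needed only for the performance results.

**Assumption 3.** There are $L>0$ and $a\in(0,1]$ such that $|s|\le L\rho^a$ on $\mathbb Z$.

For the quadratic pair and a Lipschitz cost, it holds with $a=1/2$.

**Lemma 4.** Along a trajectory of length $T\le\infty$, let nonnegative numbers $b_k$ satisfy
$$b_{k+1}\le b_k-\rho_k,\qquad b_k\le\Gamma w_k\qquad(0\le k<T). \tag{4}$$
Then, for $j\le k<T$,
$$w_k\le\rho_k\le\sum_{k\le i<T}\rho_i\le b_k\le q^{k-j}b_j. \tag{5}$$
Under Assumption 3, also
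$$\sum_{k\le i<T}|s_i|\le Mb_k^a,\qquad M=L\Gamma^{1-a}/a. \tag{6}$$
Moreover, an infinite trajectory has gain $\Gamma$ if and only if there are $\theta_k\in\Theta$ with $\lambda(\theta_{k+1},x_{k+1})-\lambda(\theta_k,x_k)\le-\rho_k$ for all $k$.

**Proof.** We have $b_{k+1}\le b_k-w_k\le qb_k$. Together with summation of the first inequality in (4), this gives (5).

If $b_i=0$, then $\rho_i=s_i=b_{i+1}=0$. Otherwise $\rho_i\ge b_i/\Gamma>0$, and concavity of $v\mapsto v^a$ gives
$$|s_i|\le L\rho_i^{a-1}\rho_i\le L\Gamma^{1-a}b_i^{a-1}(b_i-b_{i+1})\le M(b_i^a-b_{i+1}^a).$$
Summing proves (6).

If the parameters $\theta_k$ exist, then $b_k=\theta_kw_k$ satisfies (4), and (5) yields (2). Conversely, given (2), take $\theta_k=\sum_{i\ge k}\rho_i/w_k$, with $\theta_k=0$ when $w_k=0$. $\square$

Thus the dissipation inequality for (3) excludes no trajectory of gain $\Gamma$. This is what makes an optimality theorem possible.

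Part (b) of the next lemma is a form of the standard estimate for MPC without terminal conditions [10,23].

**Lemma 5.** Let Assumption 2 hold.

(a) If $D(x)<\infty$, the infimum defining $D(x)$ is attained. Every minimiser, called a *regulating trajectory*, has gain $\max\{\gamma,D(x)/c\}$. In particular, it has gain $\gamma$ if $D(x)\le c$.

(b) Every trajectory of length $m\ge1$ with $w_k\le c$ for $k<m$ satisfies
$$D(x_0)\le\sum_{k<m}\rho_k+\gamma^2(1-1/\gamma)^mw_0. \tag{7}$$

**Proof.** (a) The infinite trajectories from $x$ form a closed subset of a countable product of copies of $\mathbb Z$, hence a compact set. The sum $\sum\rho_t$ is lower semicontinuous on it, so a minimiser exists. Its tails are optimal, so $\sum_{k\ge t}\rho_k=D(x_t)\le D(x)$. This is at most $\gamma w_t$ if $w_t\le c$, and at most $(D(x)/c)w_t$ otherwise.

(b) Put $B_k=\sum_{k\le i<m}\rho_i$. Switching to a regulating trajectory at time $k<m$ gives $D(x_0)\le B_0-B_k+\gamma w_k$. If $B_k\ge\gamma w_k$ for some $k<m$, then (7) follows. Otherwise Lemma 4, with $\gamma$ in place of $\Gamma$, gives
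$$w_{m-1}\le B_{m-1}\le(1-1/\gamma)^{m-1}\gamma w_0.$$
The choice $k=m-1$ yields $D(x_0)\le B_0+(\gamma-1)B_{m-1}$, which implies (7). $\square$

### 2.3 Relation to controlled dissipativity

We recall Assumptions 4, 5, 8 and 9 of [5], where $(x^s,u^s)$ is the unique optimal steady state. They provide:

- a compact set $\hat\Theta$ and a continuous storage function $\hat\lambda(\theta,x)$;
- a function $\hat\rho$ that is positive definite with respect to $x^s$;
- a compact neighbourhood $\mathbb X_f$ of $x^s$, a continuous $V_f$ on it, and a policy $\kappa_f$ with $\kappa_f(x^s)=u^s$.

For all $x\in\mathbb X_f$ and $\theta\in\hat\Theta$, with $u=\kappa_f(x)$ and $x^+=f(x,u)$, they require $(x,u)\in\mathbb Z$, $x^+\in\mathbb X_f$ and
$$V_f(x^+)-V_f(x)\le-s(x,u),\qquad\min_{\theta^+\in\hat\Theta}\hat\lambda(\theta^+,x^+)-\hat\lambda(\theta,x)\le s(x,u)-\hat\rho(x). \tag{8}$$

**Proposition 6.** Under these hypotheses, Assumption 2 holds with $\gamma=4$ for some deviation pair. For that pair, $D$ is bounded on the set of states that can reach $\mathbb X_f$ in any fixed number of steps.

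**Proof.** We form a Lyapunov function and rescale it, in the usual way, so that it decays geometrically. Let $W=V_f+\min_\theta\hat\lambda(\theta,\cdot)$, shifted so that $W(x^s)=0$. It is continuous on $\mathbb X_f$, and (8) gives $W(x^+)\le W(x)-\hat\rho(x)$. Along $\kappa_f$ the sum $\sum\hat\rho(x_k)$ is therefore finite, so $x_k\to x^s$ and $W(x_k)\to0$. Hence $W\ge\hat\rho$.

Define
$$h(v)=\max\{W(x)-\hat\rho(x):x\in\mathbb X_f,\ W(x)\le v\},$$
and note that $h(v)<v$ for $v>0$. Put $v_0=\max W$ and $v_{i+1}=\max\{h(v_i),v_i/2\}$. This sequence decreases strictly. Suppose its limit $v$ were positive. Then $v_{i+1}=h(v_i)$ for large $i$, and the corresponding maximisers $y_i$ satisfy $W(y_i)\ge v$ and $\hat\rho(y_i)\le v_i-v_{i+1}\to0$. The second property forces $y_i\to x^s$, contradicting the first. So $v_i\to0$.

Let $\phi(0)=0$, $\phi(v_i)=2^{-i}$, and let $\phi$ be affine in between. Extend $\phi\circ W$ to a continuous nonnegative function on $\mathbb R^n$ by Tietze's theorem, and add $\operatorname{dist}(\cdot,\mathbb X_f)$ to obtain $w$. Then $w$ is positive definite, and $\{x\in\mathbb X:w(x)\le c\}\subset\mathbb X_f$ for small $c>0$.

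Let $G$ be the closure of the graph of $\kappa_f$ over $\mathbb X_f$, and put $\rho(x,u)=w(x)+\operatorname{dist}((x,u),G)$. Clearly $\rho(x^s,u^s)=0$. If $\rho(x,u)=0$, then $x=x^s$ and $(x^s,u)\in G$. By continuity $W(f(x^s,u))\le0$, so $(x^s,u)$ is a steady state. The first inequality in (8) also extends to $G$ and gives $s(x^s,u)\le0$. Uniqueness yields $u=u^s$, so $(w,\rho)$ is a deviation pair.

If $v_{i+1}<W(x)\le v_i$, then along $\kappa_f$ we have $W(x_k)\le v_{i+k}$ and $\rho_k=w_k\le2^{-i-k}$. Hence $D(x)\le2^{1-i}\le4w(x)$. Finally, $D\le2+N_0\max_{\mathbb Z}\rho$ at every state that can reach $\mathbb X_f$ in $N_0$ steps. $\square$

The converse fails. Take $x^+=x/2$ with $|x|\le1/2$ and $u=0$, and let $\ell=-1/\ln|x|$, extended by $0$ at the origin. Assumption 2 holds for the quadratic pair. But $\sum s_t=\infty$ from every $x\ne0$, so no continuous $V_f$ satisfies (8).

## 3 Economic MPC without terminal conditions

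This section defines the online problem and constructs the two feasible candidates on which the analysis rests.

### 3.1 Algorithm formulation

Write the horizon as $N=K+m$ with $K,m\ge1$, and choose $\mu>1$. Put $\mu_k=1$ for $k<K$ and $\mu_k=\mu$ for $k\ge K$. Given $(x,\theta)$, the controller solves
$$\begin{aligned}
V_N(x,\theta)=\min\ &\sum_{k=0}^{N-1}s(x_k,u_k)\\
\text{s.t. }\ &x_0=x,\quad\theta_0=\theta,\quad\theta_0,\dots,\theta_N\in\Theta,\\
&x_{k+1}=f(x_k,u_k),\quad(x_k,u_k)\in\mathbb Z,&&0\le k<N,\\
&\lambda(\theta_{k+1},x_{k+1})-\lambda(\theta_k,x_k)\le-\mu_k\rho(x_k,u_k),&&0\le k<N.
\end{aligned} \tag{9}$$
It applies the first input and passes the predicted $\theta_1$ to the next sampling instant, as in [5]. Let $\mathcal X_N$ be the set of pairs $(x,\theta)$ for which (9) is feasible. On this set a minimiser exists by compactness. Ties may be broken arbitrarily.

Up to a constant, the objective is the unmodified economic cost. Besides having no terminal ingredients, (9) differs from [5] in two respects. First, the supply $s$ does not appear in the dissipation inequality. In [5] that inequality bounds the accumulated cost from below, and convergence relies on an upper bound supplied by the terminal conditions. Second, the last $m$ steps are charged at the higher rate $\mu$. This is related to increasing weight profiles [1] and finite-tail costs [16] in tracking MPC.

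For any $\Gamma>\gamma$, we choose the design parameters so that
$$1<\mu\le\Gamma/\gamma,\qquad\gamma^2(1-1/\gamma)^m\le1-1/\mu,\qquad\Gamma\bar w\,q^K\le c. \tag{10}$$
The values of $\gamma$ and $c$ need not be known: $\mu=1+1/N$ and $m=\lfloor N/2\rfloor$ satisfy (10) for all large $N$.

The parameters can be eliminated from (9). For a trajectory of length $N$ from $x$, let $R_k=\sum_{k\le i<N}\mu_i\rho_i$. Every feasible point satisfies $R_k\le\lambda(\theta_k,x_k)$, by summation. Conversely, suppose that
$$R_0\le\theta w_0,\qquad R_k\le\Gamma w_k\quad(1\le k<N). \tag{11}$$
Then $\theta_0=\theta$, $\theta_N=0$ and $\theta_k=R_k/w_k$ in between (zero if $w_k=0$) complete the trajectory to a feasible point.

### 3.2 Recursive feasibility

When the horizon shifts, one step moves from rate $\mu$ to rate $1$. The storage saved in this way pays for extending the prediction.

**Proposition 7.** Let Assumption 2 and (10) hold. Let $(x_k,u_k,\theta_k)$ be any feasible point of (9), and put $\lambda_k=\lambda(\theta_k,x_k)$. Then $D(x_K)\le\lambda_K\le c$. Moreover, the steps $1,\dots,K-1$, followed by the first $m+1$ steps of a regulating trajectory from $x_K$, are feasible for $(x_1,\theta_1)$.

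**Proof.** The numbers $\lambda_k$ satisfy (4). By (5) and (10), $w_k\le\lambda_k\le q^K\Gamma\bar w\le c$ for $K\le k<N$. Apply (7) to the last $m$ steps, multiply by $\mu$ and use (10). This gives
$$\mu D(x_K)\le R_K+(\mu-1)w_K. \tag{12}$$
Since $w_K\le R_K$, it follows that $D(x_K)\le R_K\le\lambda_K\le c$. By Lemma 5(a), the regulating trajectory from $x_K$ has gain $\gamma$.

Mark quantities of the candidate by primes. Its regulating part begins at position $K-1$, where the weight is $1$. Since $\rho'_{K-1}\ge w_K$, (12) gives
$$R'_{K-1}\le\rho'_{K-1}+\mu\bigl(D(x_K)-\rho'_{K-1}\bigr)\le\mu D(x_K)-(\mu-1)w_K\le R_K.$$
For $0\le k\le K-1$ we therefore have
$$R'_k=R_{k+1}-R_K+R'_{K-1}\le R_{k+1}\le\theta_{k+1}w'_k.$$
For $k\ge K$ we have $R'_k\le\mu\gamma w'_k\le\Gamma w'_k$. Hence (11) holds for $(x_1,\theta_1)$. $\square$

The second candidate turns a competing trajectory into a feasible prediction. It leaves the competitor at the time when the competitor has the least slack in (2).

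**Lemma 8.** Let Assumption 2 and (10) hold, and let $\varepsilon\in(0,\Gamma)$ satisfy
$$\Gamma^3\bar w\,q^K\le c\,\varepsilon. \tag{13}$$
Consider a trajectory of gain $\Gamma-\varepsilon$ from $x$, with tails $b_k=\sum_{i\ge k}\rho_i$. There is $j\le K$ with
$$D(x_j)\le b_j\le\Gamma^3q^Kw(x)/\varepsilon\le c$$
such that its first $j$ steps, followed by $N-j$ steps of a regulating trajectory from $x_j$, are feasible for $(x,\Gamma)$.

**Proof.** Let $j$ minimise $g_k=\Gamma w_k-b_k$ over $0\le k\le K$. The gain bound and (5) give
$$\varepsilon b_j/\Gamma\le\varepsilon w_j\le g_j\le g_K\le\Gamma w_K\le\Gamma^2q^Kw(x).$$
Together with (13) and the definition of $D$, this proves the stated bounds. The regulating trajectory from $x_j$ thus has gain $\gamma$, so the candidate satisfies $R'_k\le\mu\gamma w'_k\le\Gamma w'_k$ for $k\ge j$. All weights before position $j$ equal $1$. For $k<j$ we therefore obtain
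$$R'_k\le b_k-b_j+\Gamma w_j=b_k+g_j\le b_k+g_k=\Gamma w_k.$$
This is (11) with $\theta=\Gamma$. $\square$

## 4 Closed-loop analysis and performance

We first prove stability. We then compare the closed loop with all trajectories of nearly the same gain, and finally let the gain grow.

### 4.1 Convergence and stability analysis

**Theorem 9.** Let Assumption 2 and (10) hold. From every $(x_0,\theta_0)\in\mathcal X_N$, the closed loop is defined for all times, has gain $\Gamma$, and satisfies
$$w(x_t)\le\rho(x_t,u_t)\le\theta_0\,q^t\,w(x_0). \tag{14}$$
Hence $x^s$ is asymptotically stable uniformly in $\theta_0$, and exponentially stable for the quadratic pair. Also $u_t\to u^s$, and the average cost tends to $\ell(x^s,u^s)$. These conclusions remain true if arbitrary feasible points of (9) are used instead of minimisers.

The set $\mathcal X_N$ contains $(x,\Gamma)$ for every $x\in\mathbb X$ with $w(x)\le c/\gamma$. If $d<\infty$, $\Gamma>d/c$ and $K$ is large enough, it contains $(x,\Gamma)$ for every $x$ with $D(x)\le d$.

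**Proof.** Proposition 7 gives feasibility at all times. The dissipation constraint for $k=0$ shows that the closed-loop values $b_t=\lambda(\theta_t,x_t)$ satisfy (4). Lemma 4 gives the gain and (14). On the compact set $\mathbb X$, the function $w$ lies between two class $\mathcal K_\infty$ functions of $\|x-x^s\|$, so (14) proves stability and convergence. Since $\rho_t\to0$, also $u_t\to u^s$ and $\ell(x_t,u_t)\to\ell(x^s,u^s)$.

If $w(x)\le c/\gamma$, then $D(x)\le c$. A regulating trajectory from $x$ has gain $\gamma$ and so satisfies (11) with $\theta=\Gamma$. The last claim follows from Lemma 5(a) and Lemma 8 with $\varepsilon=\Gamma-\max\{\gamma,d/c\}$. $\square$

**Remark 10.** Under the hypotheses of [5], take the pair from Proposition 6 and choose $\Gamma$ and $K$ large. Theorem 9 then gives the conclusions of Theorem 11, Corollary 13 and Theorem 15 of [5], for the controller (9), from every state that is feasible in [5]. Assumptions 6 and 12 of [5] are not used. Assumption 2 is also necessary for a finite gain: if any controller achieves gain $\Gamma$ from all states of $\mathbb X$ near $x^s$, then it holds with $\gamma=\Gamma$.

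### 4.2 Transient performance evaluation

Under Assumption 3, the series $\sum s_t$ converges absolutely along every trajectory of finite gain, by (6). Define
$$J_\Gamma(x)=\inf\Big\{\sum_{t\ge0}s_t:\ \text{the trajectory starts at }x\text{ and has gain }\Gamma\Big\}.$$
No controller of gain $\Gamma$ can do better, whatever its memory or horizon. Let $J^{\rm cl}(x)$ be the sum $\sum s_t$ along a closed loop generated by minimisers of (9) from $(x,\Gamma)$.

**Theorem 11.** Let Assumptions 2 and 3 and (10) hold, and let $\varepsilon\in(0,\Gamma)$ satisfy (13). If some trajectory from $x$ has gain $\Gamma-\varepsilon$, then $(x,\Gamma)\in\mathcal X_N$ and
$$J_\Gamma(x)\le J^{\rm cl}(x)\le J_{\Gamma-\varepsilon}(x)+\frac{2L\Gamma}{a}\left[\frac\Gamma a+\Big(\frac{\Gamma^2}{\varepsilon}\Big)^a\right]q^{aK}w(x)^a. \tag{15}$$
For fixed $\Gamma$, $\varepsilon$ and $m$, the last term is $O(q^{aN})$.

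**Proof.** Feasibility follows from Lemma 8, and the lower bound from Theorem 9.

We first compare the closed loop with its initial prediction. Let $\lambda_t=\lambda(\theta_t,x_t)$ be the closed-loop storage. By (5), the storage predicted at time $t$ for position $K$ is at most
$$\beta_t=q^{K+t}\,\Gamma w(x).$$
The candidate of Proposition 7 drops the applied step, removes the last $m$ predicted steps, and appends part of a regulating trajectory. By (6), the removed steps have total absolute cost at most $M\beta_t^a$. The regulating trajectory has gain $\gamma\le\Gamma$ and total deviation at most $\beta_t$, so the same bound holds for the appended steps. Therefore
$$V_N(x_{t+1},\theta_{t+1})\le V_N(x_t,\theta_t)-s_t+2M\beta_t^a.$$
By (6) again, $|V_N(x_t,\theta_t)|\le M\lambda_t^a\to0$. In particular, predicted profit cannot be postponed indefinitely. Summing over $t$, and using $1-q^a\ge a/\Gamma$ and $M\Gamma^a=L\Gamma/a$, we get
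$$J^{\rm cl}(x)\le V_N(x,\Gamma)+\frac{2L\Gamma^2}{a^2}\,q^{aK}w(x)^a. \tag{16}$$

Now take any trajectory of gain $\Gamma-\varepsilon$ from $x$, with total cost $J$. The candidate of Lemma 8 agrees with it before time $j$. From time $j$ on, each of the two has total absolute cost at most $Mb_j^a$, by (6). Hence
$$V_N(x,\Gamma)\le J+2Mb_j^a\le J+\frac{2L\Gamma}{a}\Big(\frac{\Gamma^2}{\varepsilon}\Big)^aq^{aK}w(x)^a.$$
Insert this in (16) and take the infimum over such trajectories. $\square$

The number $\varepsilon$ does not enter the controller, and for almost every gain it can be removed from the estimate.

**Corollary 12.** Let Assumptions 2 and 3 hold and let $D(x)<\infty$. For almost every $\Gamma>\max\{\gamma,D(x)/c\}$, and any fixed $\mu,m$ satisfying the first two conditions in (10),
$$0\le J^{\rm cl}(x)-J_\Gamma(x)=O\big(q^{aK/(1+a)}\big)\qquad(K\to\infty).$$

**Proof.** On this range, $\Gamma\mapsto J_\Gamma(x)$ is finite by Lemma 5(a) and (6). It is nonincreasing, hence differentiable almost everywhere. At a point of differentiability, $J_{\Gamma-\varepsilon}(x)-J_\Gamma(x)=O(\varepsilon)$. Take $\varepsilon=q^{aK/(1+a)}$ in (15). Conditions (10) and (13) hold for large $K$ because $q^K/\varepsilon\to0$. $\square$

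If the system happens to be strictly dissipative in the following sense, a large enough gain costs nothing. The storage function below need not be known.

**Corollary 13.** Let Assumptions 2 and 3 hold and let $D(x)<\infty$. Suppose that a continuous $\lambda^0:\mathbb R^n\to\mathbb R$ and constants $\eta_2\ge\eta_1>0$ satisfy
$$\eta_1\rho(y,u)\le s(y,u)+\lambda^0(y)-\lambda^0(f(y,u))\le\eta_2\rho(y,u)\quad\text{on }\mathbb Z.$$
Let $J_\infty(x)$ be the infimum of $\liminf_T\sum_{t<T}s_t$ over all infinite trajectories from $x$. If (10) and (13) hold and $\Gamma-\varepsilon\ge(\eta_2/\eta_1)\max\{\gamma,D(x)/c\}$, then (15) holds with $J_\Gamma(x)=J_{\Gamma-\varepsilon}(x)=J_\infty(x)$.

**Proof.** Call the middle expression $\tilde\ell$. Then
$$\sum_{t<T}s_t=\sum_{t<T}\tilde\ell_t-\lambda^0(x)+\lambda^0(x_T).$$
If $\sum\tilde\ell_t=\infty$, this tends to $+\infty$. Otherwise $x_T\to x^s$. Hence $J_\infty(x)$ is attained by a minimiser of $\sum\tilde\ell_t$, which exists as in Lemma 5(a).

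The tails of this minimiser are optimal, so $b_t=\sum_{k\ge t}\rho_k\le(\eta_2/\eta_1)D(x_t)$. If $w_t\le c$, this gives $b_t\le(\eta_2/\eta_1)\gamma w_t$. Otherwise $b_t\le b_0\le(\eta_2/\eta_1)(D(x)/c)w_t$. So the minimiser has gain $\Gamma-\varepsilon$, and Theorem 11 applies. $\square$

Under these hypotheses, exact stability and an exponentially small infinite-horizon loss are obtained together, without the end penalty of [25]. We next show that the base $q^a$ in (15) is optimal.

**Proposition 14.** Let $\Gamma>1$, $a\in(0,1]$ and $0<\sigma<q$. There are $\gamma<\Gamma$, $\varepsilon>0$ and $C>0$ such that, for every $N$, two problems exist with the following properties.

(i) They have the same dynamics, constraints and initial state $x_0$. They satisfy Assumptions 2 and 3 for the quadratic pair, with constants $\gamma$, $c=\infty$, $L=1$ and $a$.

(ii) Their stage costs agree on every state-input pair reachable from $x_0$ at a time $t\le N$.

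(iii) Whichever first input is chosen, the total cost is at least $J_{\Gamma-\varepsilon}(x_0)+C\sigma^{aN}$ in one of them.

**Proof.** Put $\beta=\sqrt\sigma$, $\gamma=1/(1-\sigma)$ and $\varepsilon=(\Gamma-\gamma)/2$. Choose $\eta\in(0,1-\beta]$ with $(1+\gamma)\eta^2\le\varepsilon$. For states $(z,y)\in[-1,1]^2$, let
$$z^+=\beta z,\qquad y^+=\beta y+u,\qquad|u|\le\eta\,\frac{(z-\beta)_+}{1-\beta},$$
$$\ell_\pm=\mp\operatorname{sign}(y)\min\{|y|,(\beta^N-z)_+\}^{2a}.$$
The steady state is the origin, and we take $x_0=(1,0)$. The costs are continuous with $|\ell_\pm|\le|y|^{2a}\le\rho^a$, and the zero input gives $D\le\gamma w$. This proves (i).

From $x_0$, only $u_0\in[-\eta,\eta]$ is free. For $t\ge1$ we have $z_t=\beta^t$ and $y_t=\beta^{t-1}u_0$. Both costs vanish for $t\le N$, which proves (ii).

Every such trajectory has gain $\gamma+(1+\gamma)\eta^2\le\Gamma-\varepsilon$. With $u_0=\pm\eta$, all terms of $\sum\ell_\pm$ are nonpositive, and the term at $t=N+1$ equals $-\eta^{2a}\sigma^{aN}$. Thus $J_{\Gamma-\varepsilon}(x_0)\le-\eta^{2a}\sigma^{aN}$ in both problems. Since $\ell_-=-\ell_+$, any fixed $u_0$ has nonnegative total cost in one of them. This proves (iii) with $C=\eta^{2a}$. $\square$

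A controller that evaluates the problem data only along $N$-step predictions makes the same first move in both problems. It therefore cannot guarantee, for all $\varepsilon$, a bound like (15) with a smaller base.

### 4.3 Trade-off between gain and profit

Adding a multiple of a tracking term to the cost is a known way to create dissipativity [3]. We record the multiple that is needed at each distance from the steady state.

For $\tau>0$, let $\mathbb X_\tau=\{x\in\mathbb X:w(x)\ge\tau\}$. Let $p(\tau)$ be the infimum of all $p\ge0$ for which $\sum_{t<T}(s_t+p\rho_t)$ is bounded below, uniformly over finite trajectories with $x_0,\dots,x_T\in\mathbb X_\tau$. By the available-storage construction [24], this boundedness means that the system restricted to $\mathbb X_\tau$ is dissipative for the supply $s+p\rho$, with bounded storage.

The function $p$ is nonincreasing, and Assumption 3 gives $p(\tau)\le L\tau^{a-1}$. Hence
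$$P(x)=\int_0^{w(x)}p(\tau)\,d\tau$$
is finite. The next assumption refers to a fixed initial state $x$.

**Assumption 15.** For every $\tau\in(0,w(x)]$ there is an integer $H$ such that each state of $\mathbb X_\tau$ can be reached from $x$, and steered back to $x$, in at most $H$ steps within $\mathbb X_\tau$.

**Theorem 16.** Let Assumptions 2 and 3 hold, and let $x\ne x^s$ satisfy $D(x)<\infty$. Then $\liminf_{\Gamma\to\infty}J_\Gamma(x)/\Gamma\ge-P(x)$. If Assumption 15 also holds, then
$$\lim_{\Gamma\to\infty}\frac{J_\Gamma(x)}\Gamma=\lim_{\Gamma\to\infty}\frac{J^{\rm cl}(x)}\Gamma=-\int_0^{w(x)}p(\tau)\,d\tau. \tag{17}$$
Here the controller uses $\mu=2$, a fixed $m$ with $\gamma^2(1-1/\gamma)^m\le1/2$, and $K=\lceil(4/a)\Gamma\ln\Gamma\rceil$.

**Proof.** Fix $\delta>0$ and an integer $\nu\ge2$. Put $\Delta=w(x)/\nu$ and $\tau_i=i\Delta$.

*Lower bound.* Take a trajectory of gain $\Gamma$ from $x$. Its tails $b_t$ are nonincreasing, tend to zero, and satisfy $b_0\le\Gamma\tau_\nu$. For $1\le i<\nu$, the set
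$$I_i=\{t:\Gamma\tau_i<b_t\le\Gamma\tau_{i+1}\}$$
is therefore a finite interval. On it $x_t\in\mathbb X_{\tau_i}$, by (2). If $I_i=[t',t'']$ is nonempty, then $\sum_{t'\le t<t''}\rho_t\le\Gamma\Delta$. Apply the definition of $p(\tau_i)$ to these steps, and bound the step at $t''$ by $\max|s|$. This gives
$$\sum_{t\in I_i}s_t\ge-(p(\tau_i)+\delta)\Gamma\Delta-C_i,$$
where $C_i\ge0$ depends neither on $\Gamma$ nor on the trajectory.

The remaining times have $b_t\le\Gamma\Delta$. By (6) they contribute at least $-M(\Gamma\Delta)^a=-(L/a)\Gamma\Delta^a$. Monotonicity of $p$ gives $\sum_{i=1}^{\nu-1}p(\tau_i)\Delta\le P(x)$. Thus
$$\liminf_{\Gamma\to\infty}J_\Gamma(x)/\Gamma\ge-P(x)-\delta w(x)-(L/a)\Delta^a.$$
Now let $\delta\to0$ and $\nu\to\infty$.

*Upper bound.* Consider the indices $i\in\{1,\dots,\nu\}$ with $p_i=p(\tau_i)-\delta>0$. For each of them, $\mathbb X_{\tau_i}$ contains trajectories with arbitrarily negative $\sum(s_t+p_i\rho_t)$. Assumption 15 connects them to and from $x$ at bounded cost. So there is a loop from $x$ to $x$ in $\mathbb X_{\tau_i}$ with total deviation $d_i>0$ and total cost at most $-p_id_i$.

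For large $\Gamma$, traverse loop $i$ exactly $n_i=\lfloor(\Gamma\Delta-D(x))/d_i\rfloor$ times, in decreasing order of $i$. Then follow a fixed regulating trajectory from $x$. While loop $i$ is being traversed, the remaining deviation is at most
$$i\bigl(\Gamma\Delta-D(x)\bigr)+D(x)\le\Gamma\tau_i\le\Gamma w_t.$$
The final part has gain $\Gamma$ for large $\Gamma$, by Lemma 5(a). Hence the whole trajectory has gain $\Gamma$. Its cost is at most $-\Gamma\Delta\sum_ip_i+O(1)$. By monotonicity of $p$,
$$\limsup_{\Gamma\to\infty}J_\Gamma(x)/\Gamma\le-\int_\Delta^{w(x)}p(\tau)\,d\tau+\delta w(x).$$
Again let $\delta\to0$ and $\nu\to\infty$.

*Closed loop.* The choice of $K$ gives $q^K\le q^{aK}\le\Gamma^{-4}$. So (10) and (13) hold with $\varepsilon=1$ for large $\Gamma$. Then (15) reads $J_\Gamma(x)\le J^{\rm cl}(x)\le J_{\Gamma-1}(x)+O(1/\Gamma)$, which completes (17). $\square$

## 5 Examples

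The first example shows why the dissipation constraint of [5] had to be changed. The second evaluates (17) for the system simulated in [5]. Both use the quadratic pair.

### 5.1 Deleting the terminal conditions

Let $x^+=x+u$, $\mathbb Z=[-1,1]^2$ and $\ell=x^2+u^2+u$. The optimal steady state is the origin. With $\hat\lambda=x$ and $\hat\rho=x^2$, the dissipation constraint of [5] holds for every input. If the terminal conditions of [5] are deleted, plain EMPC remains.

For no horizon is the origin an equilibrium of that controller. Starting from $x=0$, the zero sequence is not optimal, since a final input $-1/2$ has cost $-1/4$. Let $j$ be the first index at which an optimal sequence has $u_j\ne0$. If $j\ge1$, replacing $(0,u_j)$ at times $j-1$ and $j$ by $(u_j/3,2u_j/3)$ is feasible and lowers the cost by $u_j^2/3$. So $j=0$. This is an instance of the effect analysed in [25].

For (9), the input $u=-x$ gives $\gamma=2$ and $c=\infty$. Assumption 3 holds with $a=1/2$, and $\lambda^0(x)=x$ gives $\eta_1=\eta_2=1$. Take $\Gamma=4$, $\mu=2$ and $m=3$. Theorem 9 gives exponential stability for every $N\ge4$. By Corollary 13 with $\varepsilon=2$, the total cost is within $O((3/4)^{N/2}|x_0|)$ of $J_\infty(x_0)$.

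### 5.2 Gain and profit for a non-dissipative oscillator

In this example subscripts denote components. The system from [5, Section 5] is
$$x^+=(x_2+u,\,-x_1),\qquad x\in[-1,1]^2,\qquad|x_2+u|\le1,\qquad\ell=u^2+x_1^4-\tfrac12x_1^2.$$
The policy $u=-x_2$ reaches the origin in two steps with total deviation $3x_1^2+2x_2^2$. So $\gamma=3$ and $c=\infty$. Assumption 3 holds with $L=a=1$. With $\mu=2$ and $m=8$, Theorem 9 gives exponential stability on the whole square for every $\Gamma\ge6$ and $N\ge9$.

We claim that $p(\tau)=(1-\tau)_+/4$. For $\tau\le1$ and $w(x)\ge\tau$ we have
$$x_1^4\ge\tau x_1^2-\tau^2/4\ge\tau x_1^2-\tau w(x)/4.$$
Therefore
$$s+\frac{1-\tau}4\rho\ge\frac{2\tau-1}4(x_1^2-x_2^2)=\frac{2\tau-1}4\big((x_2^+)^2-x_2^2\big).$$
The right side telescopes, so $p(\tau)\le(1-\tau)/4$. Conversely, the zero-input orbit through $x_1=x_2=\sqrt{\tau/2}$ has $\rho=w=\tau$ and $s=-\tau(1-\tau)/4$ at every step. This gives equality for $\tau\le1$, and monotonicity gives $p(\tau)=0$ for $\tau\ge1$.

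Any two states $y,y'\in\mathbb X_\tau$ are joined by
$$y\to(1,-y_1)\to(-y_2',-1)\to y'.$$
The two intermediate states have $w$ at least $w(y)$ and $w(y')$, respectively. So Assumption 15 holds.

From the initial state $(1,1)$ used in [5], Theorem 16 gives
$$J_\Gamma=-\Gamma/8+o(\Gamma),$$
and (9) attains this with the horizons stated there. For comparison, the best periodic operation is the orbit with $\tau=1/2$, on which $\ell$ takes its minimum $-1/16$. A trajectory of gain $\Gamma$ can spend at most $\Gamma$ steps on that orbit, and so earns at most $\Gamma/16$ there. Passing through the whole family of orbits earns asymptotically twice as much.

## 6 Conclusion

Under local cost controllability and explicit horizon conditions, one scalar storage parameter stabilises EMPC without dissipativity and without terminal ingredients. With a Hölder bound on the cost, the closed loop is nearly optimal among all trajectories of slightly smaller gain, and the error decays with the best possible worst-case base. With reachability within superlevel sets, (17) gives the asymptotic economic value of additional gain. The analysis is nominal, and the performance statements require global minimisers of a generally nonconvex problem. Disturbances, for which the methods surveyed in [17] are a natural starting point, and the performance of local solvers are not treated here.
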